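\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Discrepancy of random butterfly matrices]{On the discrepancy and fluctuations of the eigenvalues of random butterfly matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Trogdon (2017) proved that the eigenvalues of $N\times N$ Haar-butterfly matrices almost surely become uniform on the unit circle. The speed of this convergence is determined, including the leading constant: the discrepancy is $\frac2\pi N^{-\log_2(\pi/2)}(\log\log N+O(1))$ in probability. Up to a bounded error, the $O(1)$ term has a totally skewed stable limit law. Sharp almost sure lower and upper envelopes are obtained as well. We also show that the number of eigenvalues in a fixed arc, centered and divided by $N^{\log_2(4/\pi)}$, has a Cauchy limit.
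\end{abstract}

\maketitle

\section{Introduction}

This paper concerns how evenly the eigenvalues of a random butterfly matrix are spread over the unit circle. Butterfly matrices are recursively built orthogonal matrices of size $N=2^n$ which can be applied to a vector in $O(N\log N)$ operations. Parker \cite{Parker} proposed random ones as a substitute for pivoting in Gaussian elimination. The basic ensemble consists of the Haar-butterfly matrices, which are Kronecker products of $n$ independent uniform plane rotations.

Trogdon \cite{Trogdon} proved that the empirical spectral measure of a Haar-butterfly matrix converges almost surely to the uniform measure. He also showed that the traces of its powers have variance $N$ but satisfy no central limit theorem. Peca-Medlin and Trogdon \cite{PT} later gave the full eigenvalue decomposition and the distribution of the growth factors. On the scale of the mean spacing, Tkocz, Smaczy\'nski, Ku\'s, Zeitouni and \.Zyczkowski \cite{TSKZZ} found Poisson statistics for Kronecker products of many Haar matrices in $\mathrm U(2)$. These results leave two questions, to which we know of no earlier answer. How fast is the convergence in Trogdon's theorem, and what replaces the central limit theorem?

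Let $D_n$ be the discrepancy, that is, the largest difference between the proportion of eigenvalues in an arc and the normalized length of the arc. Through the Erd\H os--Tur\'an inequality, the variance computed in \cite{Trogdon} gives $\EE D_n=O(nN^{-1/2})$, and the use of first absolute moments instead gives $\EE D_n=O(n(2/\pi)^n)$. The idea that the $L^1$ norm of a trigonometric product determines a discrepancy exponent appears in the work of Aistleitner, Hofer and Larcher \cite{AHL}. They found in this way the exponent for the multiples of a typical real number by the Thue--Morse integers, up to a factor $N^{\varepsilon}$ and with the lower bound holding infinitely often.

Our main result, Theorem~\ref{t:main}, gives the exponent, the logarithmic factor and the constant. It shows that
\begin{align}\label{e:intro}
D_n=\Big(\frac2\pi\Big)^{n+1}\big(\log n+\mathcal L_n+O(1)\big)\quad\text{almost surely},
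\end{align}
where the $O(1)$ term is eventually bounded by an absolute constant and $\mathcal L_n$ is an explicit random variable converging in distribution to a totally skewed stable law of index one. Moreover, for every $\varepsilon>0$, almost surely
\begin{align}\label{e:intro2}
\liminf_{n\to\infty}\frac{D_n}{(2/\pi)^{n+1}\log n}=1,\qquad
\lim_{n\to\infty}\frac{D_n}{(2/\pi)^{n}\,n(\log n)^{1+\varepsilon}}=0 .
\end{align}
The second statement fails for $\varepsilon=0$ when the matrices are independent. Since $(2/\pi)^n=N^{-0.6514\ldots}$, the spectrum is more uniform, by a power of $N$, than a sample of $N$ independent points. Theorem~\ref{t:cauchy} answers the second question: eigenvalue counts in fixed arcs, and the logarithm of the modulus of the characteristic polynomial, have Cauchy limits on the scale $(4/\pi)^n=N^{0.3485\ldots}$.

These results resemble Kesten's theorems on the multiples of one random angle, which give a Cauchy law for counts \cite{Kesten1} and an asymptotic formula in measure for the discrepancy \cite{Kesten2}. From Dolgopyat and Fayad \cite{DF} we take the plan of deriving a Cauchy law from a Poisson limit for the large Fourier coefficients. Continued fractions and homogeneous dynamics drive those works, and neither is used here. We show instead that the frequencies of the large coefficients satisfy no short linear relation. We then use a few of the $n$ angles at a time to average away the small coefficients.

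The rest of this section contains definitions and a reduction to a trigonometric polynomial. Section~\ref{s:large} describes the large traces, Section~\ref{s:rate} proves \eqref{e:intro} and \eqref{e:intro2}, and Section~\ref{s:cauchy} treats linear statistics.

\begin{remark}
We do not prove that the $O(1)$ term in \eqref{e:intro} converges. The limit law of $(\pi/2)^{n+1}D_n-\log n$ is therefore identified only up to a bounded error.
\end{remark}

\subsection{Butterfly matrices}

Let $\TT=\mathbb R/2\pi\mathbb Z$ and let $\mu$ be its uniform probability measure. Norms $\|\cdot\|_p$ refer to $\mu$.

\begin{definition}[\cite{Trogdon}]
A Haar-butterfly matrix of size $N=2^n$ is
\begin{align*}
Q^{(N)}=R(\theta_n)\otimes\cdots\otimes R(\theta_1),\qquad
R(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},
\end{align*}
where $\theta_1,\ldots,\theta_n$ are independent and uniform on $\TT$.
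\end{definition}

The arguments of the eigenvalues are the $N$ sums $\pm\theta_1\pm\cdots\pm\theta_n$. If $\mu_n$ denotes their empirical measure on $\TT$, then
\begin{align}\label{e:trace}
\int e^{ikx}\,d\mu_n(x)=\frac1N\tr (Q^{(N)})^k=\prod_{j=1}^n\cos k\theta_j .
\end{align}
Unless we say otherwise, almost sure statements hold for every joint distribution of $(Q^{(N)})_{n\ge1}$. For example, the matrices may be independent, or they may be built from a single sequence of angles.

\begin{notation}
Throughout, $n$ is large. The letters $c,C$ denote positive constants, which may change from line to line and may depend on parameters declared fixed. An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-A})$ for every fixed $A$. Such an event holds almost surely for all large $n$.
\end{notation}

\subsection{Discrepancy and tools from Fourier analysis}

Define
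\begin{align*}
D_n=\sup_{I\text{ an arc}}|\mu_n(I)-\mu(I)|,\qquad \Delta_n=(\pi/2)^{n+1}D_n .
\end{align*}
Put $v(\theta)=\frac\pi2\cos\theta$ and $w=|v|$, so that $\int w\,d\mu=1$. For $k\ge1$ we normalize the traces by
\begin{align*}
Y_k=\Big(\frac\pi4\Big)^n\frac{\tr (Q^{(N)})^k}{k}=\frac1k\prod_{j=1}^n v(k\theta_j),\qquad W_k=k|Y_k|.
\end{align*}
The variables $W_k$ are identically distributed with mean one. We shall use the Fej\'er kernel $K_J(x)=\sum_{|m|<J}(1-|m|/J)e^{imx}$. It is a probability density with respect to $\mu$, and $K_J(x)\le\min(J,\pi^2/(Jx^2))$ for $|x|\le\pi$.

\begin{lemma}\label{l:smooth}
Let $\omega_k=(1-k4^{-n})_+$. Almost surely,
\begin{align*}
0\le \Delta_n-\Big\|\sum_{k\ge1}\omega_kY_k\sin kx\Big\|_\infty\le C(\pi/4)^n .
\end{align*}
\end{lemma}

\begin{proof}
Let $F(x)=\mu_n((0,x])-x/2\pi$ on $[0,2\pi)$, extended periodically. The measure $\mu_n$ is symmetric and almost surely has no atom at $0$. Thus $F$ is odd away from its jumps, and $D_n=\sup F-\inf F=2\sup F=2\|F\|_\infty$. By \eqref{e:trace},
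\begin{align}\label{e:F}
\pi(\pi/2)^nF(x)=\sum_{k\ge1}Y_k\sin kx\quad\text{in }L^2(\mu).
\end{align}
Let $K=K_{4^n}$. Clearly $\|F*K\|_\infty\le\|F\|_\infty$. On the other hand $|F|\le1$, the function $F(x)+x/2\pi$ is nondecreasing, and $K$ has mass $O(2^{-n})$ outside $[-2^{-n},2^{-n}]$. Hence $F*K(x+2^{-n})\ge F(x)-C2^{-n}$ for all $x$. Multiplying by $\pi(\pi/2)^n$ gives the lemma.
\end{proof}

\section{Large traces of Haar-butterfly matrices}\label{s:large}

For $M>0$ consider the set of frequencies
\begin{align*}
S(M)=\{k\ge1:|Y_k|>1/M\}\subset[1,M(\pi/2)^n].
\end{align*}
We show that it has about $M$ elements and very little additive structure.

\subsection{First moments}

For $\operatorname{Re}z>0$ let $\varphi(z)=\int w^z\,d\mu$, so that $\EE W_k^z=\varphi(z)^n$. We have $\varphi(1)=1$, and $\rho:=\varphi(1/2)<1$ by Jensen's inequality. Also
\begin{align*}
\gamma:=\varphi'(1)=\int_0^{\pi/2}\cos\theta\,\log\big(\tfrac\pi2\cos\theta\big)\,d\theta=\log(\pi/e)>\log1.15 .
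\end{align*}

\begin{lemma}\label{l:first}
For $M>0$,
\begin{gather}
M-\sqrt M\rho^n\le\EE|S(M)|\le M,\qquad \max_k\PP(k\in S(M))\le\sqrt M\rho^n,\label{e:mean}\\
\EE\sum_{k\notin S(M)}Y_k^2\le 2/M.\label{e:l2}
\end{gather}
For $M\ge1$,
\begin{align}\label{e:low}
\sum_{k\le1.15^n}\PP(k\in S(M))\le CMe^{-cn}.
\end{align}
\end{lemma}

\begin{proof}
We have $\EE|S(M)|=\EE\,\#\{k\ge1:k<MW_1\}$, and $0\le u-\#\{k\ge1:k<u\}\le\sqrt u$ for $u\ge0$. Markov's inequality gives $\PP(k\in S(M))\le(M/k)^\sigma\varphi(\sigma)^n$ for $\sigma>0$. These facts prove \eqref{e:mean}. The left side of \eqref{e:l2} is at most $\int_0^{1/M}2y\,\EE|S(1/y)|\,dy\le2/M$. Finally, $\gamma>\log1.15$ allows us to fix $\sigma\in(0,1)$ with $1.15^{1-\sigma}\varphi(\sigma)<1$. Summing the Markov bound for this $\sigma$ gives \eqref{e:low}.
\end{proof}

\subsection{Absence of short relations}

\begin{definition}
For a finite set $B$ of positive integers and $h\in\mathbb Z^B$, put
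\begin{align*}
\langle h\rangle=\sum_{l\in B}h_l\,l,\qquad H(h)=\prod_{l\in B}(1+|h_l|).
\end{align*}
For $L\ge1$, the set $B$ is \emph{$L$-free} if $\langle h\rangle\ne0$ whenever $h\ne0$ and $H(h)\le L$. It is \emph{free} if it is $e^{n/200}$-free.
\end{definition}

Note that $H(h-h')\le H(h)H(h')$. Since $\sum_{m\in\mathbb Z}(1+|m|)^{-2}<3$, at most $3^{|B|}L^2$ vectors $h$ have $H(h)\le L$. If $B$ is $L$-free and $B\cup\{k\}$ is not, then the offending relation has $h_k\neq0$ and so determines $k$. Thus, for $L$-free $B$,
\begin{align}\label{e:count}
\#\{k:B\cup\{k\}\text{ is not $L$-free}\}\le3^{|B|+1}L^2 .
\end{align}

Integration by parts gives the classical expansion
\begin{align*}
w(\theta)^z=\varphi(z)\sum_{m\in\mathbb Z}b_m(z)e^{2im\theta},\qquad b_m(z)=\prod_{j=1}^{|m|}\frac{z-2j+2}{z+2j}.
\end{align*}
In particular $b_0=1$, $|b_m(1)|=1/(4m^2-1)$ for $m\ne0$, and $\sum_{m\ne0}|b_m(1)|=1$. For $|z-1|\le1/4$ the $j$th factor has modulus $1-(1+\operatorname{Re}z)/j+O(j^{-2})$, so $|b_m(z)|\le C(1+|m|)^{-7/4}$. Furthermore $\log\varphi$ is analytic near $1$ and real on the real axis. Its second derivative at $1$ is positive, being the variance of $\log w$ under $w\,d\mu$. We may therefore fix $t_0\in(0,1/8)$ and $C_0$ such that, for $z=\sigma+it$ with $|z-1|\le2t_0$,
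\begin{gather}
|b_{\pm1}(z)|\le0.34,\qquad \sup_{|m|\ge2}|b_m(z)|\le0.34^2,\qquad \sum_m|b_m(z)|\sqrt{1+|m|}\le C_0,\label{e:b}\\
|\varphi(z)|\le\exp\big(\gamma(\sigma-1)+C(\sigma-1)^2-ct^2\big).\label{e:phi}
\end{gather}

\begin{lemma}\label{l:free}
Let $B$ be a nonempty $L$-free set.
\begin{enumerate}
\item[(a)] $\big|\int\prod_{l\in B}w(l\theta)\,d\mu(\theta)-1\big|\le C_0^{|B|}L^{-1/2}$.
\item[(b)] If $k>\max B$ and $|z_l-1|\le2t_0$ for $l\in B$, then
\begin{align*}
\Big|\int w(k\theta)\prod_{l\in B}w(l\theta)^{z_l}\,d\mu(\theta)\Big|\le\big(1+0.34^2+C_0^{|B|}L^{-1/4}\big)\prod_{l\in B}|\varphi(z_l)| .
\end{align*}
\item[(c)] Suppose $|B|\le s$ and put $J=\lfloor L^{1/s}\rfloor$. Let $\theta$ be uniform and let $\xi_l\in[-\pi,\pi]$, $l\in B$, have density $K_J$, all independent. Then the angles $l\theta+\xi_l$, $l\in B$, are independent and uniform, and $\EE|\xi_l|\le C\log(2J)/J$.
\end{enumerate}
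\end{lemma}

\begin{proof}
By \eqref{e:b}, the sum of $\prod_l|b_{h_l}(z_l)|$ over $H(h)>u$ is at most $C_0^{|B|}u^{-1/2}$. The integral in (a) equals $\sum_{\langle h\rangle=0}\prod_lb_{h_l}(1)$, so (a) follows.

The integral in (b) equals
\begin{align*}
\prod_{l}\varphi(z_l)\sum_{m\in\mathbb Z}b_m(1)\sum_{\langle h\rangle=-mk}\ \prod_lb_{h_l}(z_l).
\end{align*}
The terms with $H(h)>\sqrt L$ contribute at most $C_0^{|B|}L^{-1/4}$ to the double sum. For each $m$ at most one term remains, since the difference of two such vectors would contradict freeness. For $m=0$ it is $h=0$. For $m\ne0$ it has $\sum_l|h_l|\ge2$, because $|m|k>\max B$, and so $\prod_l|b_{h_l}(z_l)|\le0.34^2$. Now use $\sum_{m\ne0}|b_m(1)|=1$.

In (c), the Fourier coefficient of the joint law at $h$ is $\one_{\langle h\rangle=0}\prod_l(1-|h_l|/J)_+$. If it is nonzero, then $H(h)\le J^s\le L$ and hence $h=0$. The bound on $\EE|\xi_l|$ follows from the pointwise bound on $K_J$.
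\end{proof}

Part (b) allows $k$ to be related to $B$ in any way. It shows that a relation raises a joint moment of the $W_l$ by at most $1.12^n$, whereas by \eqref{e:low} the factor $1/k$ in $Y_k$ gains $1.15^{-n}$. This gap is the source of the next proposition.

\begin{proposition}\label{p:free}
There is an absolute constant $c_0>0$ such that the following holds for large $n$. If $1\le p\le M$ and $p\log(eM/p)\le c_0n$, then with probability at least $1-e^{-c_0n}$ every subset of $S(M)$ with at most $p$ elements is free.
\end{proposition}

\begin{proof}
The hypotheses imply $p\le c_0n$ and $M\le e^{c_0n}$. We have
\begin{align*}
\int_{-1}^1(1-|t|)^2e^{itu}\,dt=\frac{4(u-\sin u)}{u^3}\ge\frac{c}{1+u^2}.
\end{align*}
So a suitable constant multiple $\kappa(t)$ of $(1-|t|/t_0)_+^2$ satisfies $\int\kappa(t)e^{itu}dt\ge e^{-|u|/2}$ for all real $u$. Consequently
\begin{align}\label{e:major}
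\one_{y>1}\le\int\kappa(t)\,y^{\sigma+it}\,dt,\qquad y\ge0,\quad\sigma\ge1/2 .
\end{align}
Let $l_0=Me^{\gamma n}$. Put $\sigma_l=1-n^{-1/2}$ for $l\le l_0$ and $\sigma_l=1+n^{-1/2}$ for $l>l_0$. By \eqref{e:phi},
\begin{align*}
q_l:=\Big(\frac Ml\Big)^{\sigma_l}\int\kappa(t)|\varphi(\sigma_l+it)|^n\,dt\le\frac{CM}{l\sqrt n}\exp\Big(-\frac{|\log(l/l_0)|}{\sqrt n}\Big).
\end{align*}
Comparison with an integral gives $\sum_{l\ge1}q_l\le C_1M$ for an absolute $C_1\ge1$.

Let $B$ be free with $1\le|B|\le p-1$, and let $k>\max B$. If $c_0$ is small, the factor in parentheses in Lemma~\ref{l:free}(b) is at most $1.12$. Bound $\one_{k\in S(M)}$ by $MW_k/k$, and for $l\in B$ bound $\one_{l\in S(M)}$ by \eqref{e:major} with $y=MW_l/l$ and $\sigma=\sigma_l$. The expectation $\EE[W_k\prod_lW_l^{z_l}]$ is the $n$th power of the integral in Lemma~\ref{l:free}(b). Therefore
\begin{align*}
\PP\big(B\cup\{k\}\subset S(M)\big)\le\frac Mk\,1.12^n\prod_{l\in B}q_l .
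\end{align*}

Singletons are free. So if the conclusion fails, a minimal non-free subset of $S(M)$ has the form $B\cup\{k\}$ with $B$ and $k$ as above. We use \eqref{e:low} for $k\le1.15^n$ and \eqref{e:count} for the other $k$. The probability of failure is then at most
\begin{align*}
CMe^{-cn}+3^pe^{n/100}M\Big(\frac{1.12}{1.15}\Big)^n\sum_{s\le p}\frac{(C_1M)^s}{s!}.
\end{align*}
The last sum is at most $(eC_1M/p)^p\le C_1^pe^{c_0n}$, and $\log(1.15/1.12)>0.026$. The total is at most $Ce^{(c_0-c)n}+e^{(Cc_0-0.016)n}$, with $c,C$ independent of $c_0$. Taking $c_0$ small completes the proof.
\end{proof}

\subsection{Joint distribution of the large traces}

Call a function $\phi$ on $[0,\infty)$, possibly depending on $n$, \emph{admissible} if for some fixed $A\ge1$ it is nondecreasing, $n^A$-Lipschitz, bounded by $n^A$, and zero on $[0,n^{-A}]$. Let $(\tilde Y_k)$ be independent variables such that $\tilde Y_k$ has the law of $Y_k$.

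\begin{proposition}\label{p:moments}
Fix a positive integer $s$. Let $\phi$ be admissible and let $a_k\in[0,1]$ be deterministic. Put $X=\sum_k\phi(a_k|Y_k|)$ and $\tilde X=\sum_k\phi(a_k|\tilde Y_k|)$. Then $|\EE X^s-\EE\tilde X^s|\le Ce^{-cn}$, where $c,C$ depend only on $s$ and $A$.
\end{proposition}

\begin{proof}
Let $M=n^A$. Only $k\le M(\pi/2)^n$ contribute, and the sum of $1/k$ over this range is $O(n)$.

We first bound the moments of $|S(M)|$. Fix $d$, and let $Z$ count the ordered $d$-tuples of distinct elements of $S(M)$ that form an $n^2$-free set. The bound $\one_{l\in S(M)}\le MW_l/l$ and Lemma~\ref{l:free}(a) give $\EE Z\le(1+C_0^d/n)^n(CMn)^d$. Choosing the elements one at a time and using \eqref{e:count} gives $Z\ge(|S(M)|-d-3^dn^4)_+^d$. Hence $\EE|S(M)|^d\le n^C$.

Now expand $X^s$ as a sum over $(k_1,\ldots,k_s)$, and let $B=\{k_1,\ldots,k_s\}$. The terms for which $B$ is not free add up to at most $M^s|S(M)|^s$. They all vanish outside an event of probability at most $e^{-c_0n}$, by Proposition~\ref{p:free}. By the Cauchy--Schwarz inequality their total expectation is $O(e^{-cn})$.

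The same holds for $\tilde X^s$. Indeed, the analogue of $|S(M)|$ is a sum of independent indicators with mean at most $M$, so its moments are polynomially bounded. By \eqref{e:low}, \eqref{e:count} and independence, the corresponding exceptional event has probability at most $CMe^{-cn}+s3^se^{n/100}M^s1.15^{-n}$.

It remains to compare the terms with $B$ free. Such a term is $\prod_{l\in B}\psi_l(W_l/l)$, where each $\psi_l$ is $sM^s$-Lipschitz and $\psi_l(0)=0$. Take independent copies $\xi_{lj}$, $1\le j\le n$, of the variables in Lemma~\ref{l:free}(c), and put
\begin{align*}
\tilde W_l=\prod_jw(l\theta_j+\xi_{lj}),\qquad W_l^+=\prod_j\big(w(l\theta_j)+2|\xi_{lj}|\big).
\end{align*}
Then $(\tilde W_l/l)_{l\in B}$ has the law of $(|\tilde Y_l|)_{l\in B}$. As $w$ is $2$-Lipschitz, expanding the product gives $|\tilde W_l-W_l|\le W_l^+-W_l$. A second expansion gives
\begin{align*}
\Big|\prod_{l}\psi_l(\tilde W_l/l)-\prod_l\psi_l(W_l/l)\Big|\le\Big(\prod_lW_l^+-\prod_lW_l\Big)\prod_l\frac{sM^s}{l}.
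\end{align*}
With $\beta=2\EE|\xi_{lj}|=O(e^{-cn})$, the expression in parentheses has expectation
\begin{align*}
\Big(\int\prod_l(w(l\theta)+\beta)\,d\mu\Big)^n-\Big(\int\prod_lw(l\theta)\,d\mu\Big)^n=O(e^{-cn}),
\end{align*}
because both integrals are $1+O(e^{-cn})$ by Lemma~\ref{l:free}(a). Summation over $(k_1,\ldots,k_s)$ costs only a power of $n$.
\end{proof}

A bounded sequence $(a_k)$ \emph{has a limiting distribution} if the measures $K^{-1}\sum_{k\le K}\delta_{a_k}$ converge weakly.

\begin{corollary}\label{c:poisson}
\begin{enumerate}
\item[(a)] If $\phi$ is admissible and $X=\sum_k\phi(|Y_k|)$, then
\begin{align*}
\EE X=\int_0^\infty\frac{\phi(y)}{y^2}\,dy+O(e^{-cn}),\qquad \Var X\le\int_0^\infty\frac{\phi(y)^2}{y^2}\,dy+O(e^{-cn}).
\end{align*}
\item[(b)] Fix $0<a<A$. With overwhelming probability, $\big||S(M)|-M\big|\le M^{3/4}$ for all $M\in[n^a,n^A]$.
\item[(c)] Let $(a_k)$ be a fixed sequence in $[0,1]$ having a limiting distribution with mean $\bar a$. Then the point process $\{a_k|Y_k|\}$ converges in distribution on $(0,\infty]$ to the Poisson process of intensity $\bar a\,y^{-2}dy$.
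\end{enumerate}
\end{corollary}

\begin{proof}
(a) The first formula follows from $\EE X=\int\phi'(y)\EE|S(1/y)|\,dy$ and \eqref{e:mean}. Applied to $\phi^2$, it bounds $\Var\tilde X$. Proposition~\ref{p:moments} transfers this bound to $X$.

(b) For an integer $M$ let $\phi$ rise linearly from $0$ to $1$ on $[\frac1{M+1},\frac1M]$. Then $|S(M)|\le X\le|S(M+1)|$ and $\EE X=M+O(1)$. Since $\tilde X$ is a sum of independent $[0,1]$-valued variables, its central moment of order $2s$ is $O(M^s)$. By Proposition~\ref{p:moments} so is that of $X$. Thus $\PP(|X-M|>M^{2/3})=O(M^{-s/3})$ for every fixed $s$. A union bound over integers $M$ and monotonicity give the claim.

(c) Let $\nu(u)=\#\{k:k<a_ku\}\le u$. As $u\to\infty$, the measure $u^{-1}\sum_{k\le u}\delta_{(k/u,a_k)}$ tends to the product of Lebesgue measure on $[0,1]$ and the limiting distribution. Hence $\nu(u)/u\to\bar a$, so for each $\varepsilon>0$ we have $|\nu(u)-\bar au|\le\varepsilon u+C_\varepsilon\sqrt u$. It follows that
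\begin{align*}
\sum_k\PP(a_k|Y_k|>y)=\EE\,\nu(W_1/y)\to\bar a/y .
\end{align*}
The individual terms tend to zero uniformly, by \eqref{e:mean}. For a fixed admissible $\phi$, the cumulants of $\tilde X$ therefore converge to $\bar a\int\phi^jy^{-2}dy$, $j\ge1$. These are the cumulants of $\sum_i\phi(y_i)$, where $\{y_i\}$ is the Poisson process. That sum is determined by its moments, so by Proposition~\ref{p:moments} it is the limit in distribution of $X$. Approximating nondecreasing step functions from above and below, we obtain convergence of the joint Laplace transform of the counts in any finite family of intervals $(y,\infty]$. This proves (c).
\end{proof}

\section{Uniformity of the eigenvalue distribution}\label{s:rate}

\subsection{Cancellation among the small traces}

The terms with $k\notin S(n)$ in Lemma~\ref{l:smooth} cannot be estimated by the triangle inequality, which in expectation gives a bound of order $n$. To find cancellation we regard some of the angles as an averaging operator. For $\vartheta\in\TT^r$ define
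\begin{align*}
\mathcal A_rg(x)=\Big(\frac\pi4\Big)^r\sum_{\mathbf s\in\{\pm1\}^r}g(x+\mathbf s\cdot\vartheta),
\end{align*}
with $\mathcal A_0g=g$. This operator multiplies $\sin kx$ by $\prod_{j\le r}v(k\vartheta_j)$.

\begin{lemma}\label{l:cube}
Let $\eta>0$ and $d=\lceil2/\eta\rceil$. Let $g$ be a real trigonometric polynomial of degree at most $4^n$, and suppose $\tau>0$ satisfies $2^r\mu\{|g|>\tau\}\le e^{-\eta n}$. If $\vartheta$ is uniform on $\TT^r$, then with probability at least $1-8e^{-n/2}$,
\begin{align*}
\|\mathcal A_rg\|_\infty\le2^d(\pi/4)^r\|g\|_\infty+2(\pi/2)^r\tau .
\end{align*}
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. By Bernstein's inequality, $\|\mathcal A_rg\|_\infty$ is at most twice the maximum of $|\mathcal A_rg|$ over a grid of $8\cdot4^n$ equally spaced points. Call $\mathbf s$ bad for a grid point $x$ if $|g(x+\mathbf s\cdot\vartheta)|>\tau$.

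For linearly independent $\mathbf s_1,\ldots,\mathbf s_d$, the angles $x+\mathbf s_i\cdot\vartheta$ are independent and uniform. So the probability that some grid point has $d$ linearly independent bad vectors is at most $8\cdot4^ne^{-\eta dn}\le8e^{-n/2}$. Otherwise the bad vectors of each grid point lie in a subspace of dimension at most $d-1$. A vector in this subspace is determined by at most $d-1$ of its coordinates, so the subspace contains at most $2^{d-1}$ sign vectors, as in \cite{Odlyzko}. Bound the bad terms by $\|g\|_\infty$ and the others by $\tau$.
\end{proof}

\begin{proposition}\label{p:small}
There is an absolute constant $C$ such that, with overwhelming probability,
\begin{align*}
\Big\|\sum_{k\notin S(n)}\omega_kY_k\sin kx\Big\|_\infty\le C .
\end{align*}
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1/400)$ with $\varepsilon\log(16e/\varepsilon)\le c_0/2$, and let $r_*=\lfloor\varepsilon n/4\rfloor$. For $0\le r\le r_*$ omit the last $r$ angles and define
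\begin{align*}
Y_k^{[r]}=\frac1k\prod_{j\le n-r}v(k\theta_j),\qquad B_r=\big\{k:|Y_k^{[r]}|>1/(16^rn)\big\}.
\end{align*}
Since $|v|<16$, we have $S(n)=B_0\subset B_1\subset\cdots\subset B_{r_*}$. Put
\begin{align*}
g_r=\sum_{k\in B_{r+1}\setminus B_r}\omega_kY_k^{[r]}\sin kx\quad(r<r_*),\qquad
g_{r_*}=\sum_{k\notin B_{r_*}}\omega_kY_k^{[r_*]}\sin kx .
\end{align*}
The sum to be estimated is $\sum_{r=0}^{r_*}\mathcal A_rg_r$, where $\mathcal A_r$ is formed with the last $r$ angles. These angles are independent of $g_r$. The results of Section~\ref{s:large} apply to $B_r$, with $n-r\ge n/2$ in place of $n$.

With overwhelming probability $|B_r|\le2\cdot17^rn$ for all $r\le r_*$. To see this, fix $A$. For $r\le A\log n$ use Corollary~\ref{c:poisson}(b). For larger $r$, Markov's inequality bounds the failure probability by $(16/17)^r$. As $A$ is arbitrary, the claim follows. On this event
\begin{align}\label{e:sup}
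\|g_r\|_\infty\le34(17/16)^r,\qquad r<r_* .
\end{align}

Let $r<r_*$. For $M=16^{r+1}n$ and $p=\varepsilon n/(r+1)\ge4$ we have
\begin{align*}
p\log(eM/p)\le\varepsilon n\log(16e/\varepsilon)\le c_0n/2 .
\end{align*}
By Proposition~\ref{p:free}, with overwhelming probability and for all $r<r_*$ at once, each subset of $B_{r+1}$ with at most $p$ elements is $e^{n/400}$-free.

We convert this into a moment bound by Rudin's argument \cite{Rudin}. Choose an even integer $q\in[p/2,p]$ and expand $g_r^q$ in exponentials. Every frequency has the form $\langle h\rangle$ with $\sum|h_k|\le q$, so that $H(h)\le2^q\le e^{n/400}$. Such a frequency vanishes only if $h=0$. Hence $\int g_r^q\,d\mu$ is unchanged when the angles $kx$ are replaced by independent uniform angles. Khintchine's inequality gives
\begin{align*}
\|g_r\|_q\le\frac{\sqrt{q\,|B_{r+1}|}}{16^rn}\le6\cdot0.26^r .
\end{align*}
With $\tau_r=12\cdot0.52^r$, Markov's inequality now yields
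\begin{align}\label{e:level}
2^r\mu\{|g_r|>\tau_r\}\le2^{r-(r+1)q}\le2^{-\varepsilon n/4}.
\end{align}

For the last piece, \eqref{e:l2} gives $\EE\|g_{r_*}\|_2^2\le16^{-r_*}$, while $\EE\|g_{r_*}\|_\infty\le\sum_{k<4^n}1/k\le2n$. So with overwhelming probability $\|g_{r_*}\|_2^2\le12^{-r_*}$ and $\|g_{r_*}\|_\infty\le1.1^{r_*}$. With $\tau_{r_*}=2^{-r_*}$ this gives
\begin{align}\label{e:last}
2^{r_*}\mu\{|g_{r_*}|>\tau_{r_*}\}\le(2/3)^{r_*}.
\end{align}

By \eqref{e:level} and \eqref{e:last}, the hypothesis of Lemma~\ref{l:cube} holds with $\eta=\varepsilon/20$ for every $r\le r_*$. This hypothesis concerns $g_r$ alone, so we may apply the lemma conditionally on $\theta_1,\ldots,\theta_{n-r}$. Using \eqref{e:sup} and a union bound over $r$, we obtain with overwhelming probability
\begin{align*}
\sum_{r=0}^{r_*}\|\mathcal A_rg_r\|_\infty\le C\sum_{r\ge0}\Big[\Big(\frac{17\pi}{64}\Big)^r+(0.26\pi)^r\Big]+C\Big(\frac{1.1\pi}{4}\Big)^{r_*}.
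\end{align*}
All three ratios are less than one.
\end{proof}

\subsection{The rate of convergence}

Define
\begin{align*}
T_n=\sum_{k\ge1}\big(|Y_k|-1/n\big)_+=\int_0^n\frac{|S(M)|}{M^2}\,dM .
\end{align*}
The variable $\mathcal L_n$ in \eqref{e:intro} is $T_n-\log n$. Let $\gamma_{\mathrm E}$ be Euler's constant and let $\mathcal L$ have the stable law given by
\begin{align*}
\EE e^{it\mathcal L}=\exp\big(-\tfrac\pi2|t|-it(\log|t|+\gamma_{\mathrm E})\big).
\end{align*}

\begin{theorem}\label{t:main}
Let $D_n$ be the discrepancy of the eigenvalues of a Haar-butterfly matrix of size $2^n$, and let $\Delta_n=(\pi/2)^{n+1}D_n$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that $|\Delta_n-T_n|\le C$ with overwhelming probability.
\item[(b)] $T_n-\log n\to\mathcal L$ in distribution. Consequently $\Delta_n-\log n$ is tight and $\Delta_n/\log n\to1$ in probability.
\item[(c)] Almost surely, $\liminf_{n\to\infty}\Delta_n/\log n=1$.
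\item[(d)] Let $\psi(n)\ge n$. If $\sum1/\psi(n)<\infty$, then $\Delta_n/\psi(n)\to0$ almost surely. If $\sum1/\psi(n)=\infty$ and the matrices are independent, then $\limsup\Delta_n/\psi(n)=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\delta=\min(c_0/2,10^{-3})$, $M=\delta n$ and $B=S(M)$. With overwhelming probability:
\begin{itemize}
\item $S(e^{-n^{1/4}})$ is empty, by \eqref{e:mean};
\item $|S(u)|\le2\max(u,\sqrt n)$ for all $u\le n$, by Corollary~\ref{c:poisson}(b);
\item $B$ is free, by Proposition~\ref{p:free} with both parameters equal to $2\delta n$.
\end{itemize}
We work on this event and on that of Proposition~\ref{p:small}. Then
\begin{align*}
\sum_{k\in S(n)\setminus B}|Y_k|\le2/\delta,\qquad \sum_{k\in B}(1-\omega_k)|Y_k|\le2n(\pi/8)^n .
\end{align*}
Put $g=\sum_{k\in B}Y_k\sin kx$. Lemma~\ref{l:smooth} gives $\Delta_n=\|g\|_\infty+O(1)$, and also $T_n=\sum_{k\in B}|Y_k|+O(1)$. Since $\|g\|_\infty\le\sum_{k\in B}|Y_k|$, only a lower bound on $\|g\|_\infty$ is needed.

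We test $g$ against a product of Fej\'er kernels, as in the Bohr--Jessen proof of Kronecker's theorem \cite{BJ}. Let $J_k=\lceil M|Y_k|\rceil$ and
\begin{align*}
\Pi(x)=\prod_{k\in B}K_{J_k}\big(kx-\tfrac\pi2\sgn Y_k\big)\ge0 .
\end{align*}
Every frequency in the expansions of $\Pi$ and $g\Pi$ has the form $\langle h\rangle$ with $|h_k|\le J_k$. Since $1+J_k\le3M|Y_k|$,
\begin{align*}
\log H(h)\le\sum_{k\in B}\log(3M|Y_k|)=|B|\log3+\int_0^M|S(u)|\frac{du}u\le5M\le\frac n{200}.
\end{align*}
Here we used that the integral is at most $2M+2\sqrt n(n^{1/4}+\log n)$. Because $B$ is free, $\Pi$ and $g\Pi$ may be integrated as if the angles $kx$ were independent. Thus $\int\Pi\,d\mu=1$ and
\begin{align*}
\|g\|_\infty\ge\int g\Pi\,d\mu=\sum_{k\in B}|Y_k|\Big(1-\frac1{J_k}\Big)\ge\sum_{k\in B}|Y_k|-\frac{|B|}M\ge\sum_{k\in B}|Y_k|-2 .
\end{align*}

(b) For $1/n<u\le n^4$ write
\begin{align}\label{e:split}
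T_n=\sum_k(|Y_k|-u)_++X_u,\qquad X_u=\sum_k\big(\min(|Y_k|,u)-1/n\big)_+ .
\end{align}
Corollary~\ref{c:poisson}(a) gives, uniformly in $u$,
\begin{align}\label{e:Xu}
\EE X_u=\log(nu)+o(1),\qquad\Var X_u\le2u+o(1).
\end{align}
For fixed $u$, Corollary~\ref{c:poisson}(c) shows that $\sum_k(|Y_k|-u)_++\log u$ converges in distribution. The characteristic function of the limit is the exponential of
\begin{align*}
\int_0^\infty\frac{e^{ity}-1}{(y+u)^2}\,dy+it\log u=it\Big(\int_0^\infty\frac{e^{ity}}{y+u}\,dy+\log u\Big).
\end{align*}
For $t\ne0$ the last integral is $-\log(|t|u)-\gamma_{\mathrm E}+\frac{i\pi}2\sgn t+o(1)$ as $u\to0$. Letting $n\to\infty$ and then $u\to0$, and using \eqref{e:Xu}, proves (b).

(c) Fix $a\in(0,1)$. By Corollary~\ref{c:poisson}(b), almost surely for all large $n$,
\begin{align*}
T_n\ge\int_{n^a}^n\frac{M-M^{3/4}}{M^2}\,dM=(1-a)\log n-o(1).
\end{align*}
With (a), this shows that the lower limit is at least one. By (b), $\Delta_n/\log n\to1$ almost surely along a subsequence.

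(d) Let $n^{1/3}\le u\le n^4$. The first sum in \eqref{e:split} vanishes outside an event of probability at most $1/u$. So \eqref{e:Xu} and Chebyshev's inequality give $\PP(T_n>u)\le C/u$. For a lower bound let $X=\sum_k\phi(|Y_k|)$, where $\phi$ rises linearly from $0$ to $1$ on $[2u,3u]$. Corollary~\ref{c:poisson}(a) gives $\EE X\ge1/(4u)$ and $\EE X^2\le1/u$. Hence
\begin{align*}
\PP(T_n>u)\ge\PP(X>0)\ge\frac{(\EE X)^2}{\EE X^2}\ge\frac1{16u}.
\end{align*}
In view of (a),
\begin{align*}
c/u\le\PP(\Delta_n>u)\le C/u,\qquad\sqrt n\le u\le n^3 .
\end{align*}
In the convergent case apply the first Borel--Cantelli lemma with $u=\varepsilon\min(\psi(n),n^2)$, for each $\varepsilon>0$. In the divergent case the series still diverges over those $n$ with $\psi(n)\le n^2$. For these $n$ apply the second Borel--Cantelli lemma with $u=\psi(n)/\varepsilon$.
\end{proof}

\begin{remark}
In the $L^2$ norm there is no logarithm and the limit law is explicit. By \eqref{e:l2} and Corollary~\ref{c:poisson}(c), $\sum_kY_k^2$ converges in distribution to a variable with Laplace transform $\exp(-\int_0^\infty(1-e^{-sy^2})y^{-2}dy)=e^{-\sqrt{\pi s}}$. This is the law of $\pi/(2Z^2)$ with $Z$ standard normal. So \eqref{e:F} gives $(\pi/2)^n\|F\|_2\to1/(2\sqrt\pi|Z|)$ in distribution.
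\end{remark}

\section{A Cauchy limit theorem for linear statistics}\label{s:cauchy}

We now consider a single test function whose Fourier coefficients are of order $1/k$.

\begin{theorem}\label{t:cauchy}
Let $f\in L^2(\mu)$ be real, and put $\alpha_k=2k\int f(x)\cos kx\,d\mu(x)$. Suppose that $(|\alpha_k|)$ is bounded and has a limiting distribution with mean $\bar\alpha$. Then
\begin{align*}
\Big(\frac\pi2\Big)^n\Big(\int f\,d\mu_n-\int f\,d\mu\Big)\longrightarrow\frac{\pi\bar\alpha}2\,\mathcal C\quad\text{in distribution},
\end{align*}
where $\mathcal C$ has the standard Cauchy density $1/(\pi(1+x^2))$.
\end{theorem}

\begin{proof}
We may assume $|\alpha_k|\le1$. Each sum $\pm\theta_1\pm\cdots\pm\theta_n$ is uniform, so $f\mapsto\int f\,d\mu_n$ is a contraction from $L^2(\mu)$ to $L^2(\PP)$. By \eqref{e:trace} the statistic therefore equals
\begin{align*}
\sum_k\alpha_kY_k=\sum_ku_kv(k\theta_n),\qquad u_k=\frac{\alpha_k}k\prod_{j<n}v(k\theta_j),
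\end{align*}
with convergence in $L^2(\PP)$. The $u_k$ are independent of $\theta_n$.

Fix $\delta>0$ and let $B=\{k:|u_k|>\delta\}$. The functions $v(k\theta_n)$ are orthogonal, and $\EE\,\#\{k:|u_k|>y\}\le1/y$ by \eqref{e:mean}. As in \eqref{e:l2}, the sum over $k\notin B$ has second moment at most $C\delta$, with $C$ absolute.

By Corollary~\ref{c:poisson}(c), applied to $n-1$ angles, $\{|u_k|\}$ converges to a Poisson process $\{y_i\}$ of intensity $\bar\alpha y^{-2}dy$. In particular $|B|$ and $\sum_{k\in B}|u_k|$ are tight. By Proposition~\ref{p:free}, $B$ is $e^{(n-1)/200}$-free with probability tending to one. Given the first $n-1$ angles, Lemma~\ref{l:free}(c) lets us replace the angles $k\theta_n$, $k\in B$, by independent uniform angles. This changes the sum by a quantity tending to zero in probability.

Since $v(U)$ is symmetric for uniform $U$, the sum over $B$ converges in distribution to $\sum_{y_i>\delta}y_iv(U_i)$, with independent uniform $U_i$. The characteristic function of this limit is
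\begin{align*}
\exp\Big(-\bar\alpha\int\!\!\int_\delta^\infty\frac{1-\cos(ty\,v(\theta))}{y^2}\,dy\,d\mu(\theta)\Big).
\end{align*}
As $\delta\to0$ it tends to $\exp(-\frac\pi2\bar\alpha|t|\int w\,d\mu)=e^{-\pi\bar\alpha|t|/2}$, which proves the theorem.
\end{proof}

\begin{example}
For the indicator of an arc $I=[x_1,x_2]$ we have $\alpha_k=(\sin kx_2-\sin kx_1)/\pi$. A limiting distribution exists because the points $k(x_1,x_2)$ equidistribute in a closed subgroup of $\TT^2$. If $x_1,x_2,\pi$ are rationally independent, then $\bar\alpha=8/\pi^3$ and
\begin{align*}
\frac{\#\{\text{eigenvalues with argument in }I\}-N\mu(I)}{N^{\log_2(4/\pi)}}\longrightarrow\frac4{\pi^2}\,\mathcal C .
\end{align*}
\end{example}

\begin{example}
For $f(x)=\log|e^{ix_0}-e^{ix}|$ we have $\alpha_k=-\cos kx_0$. If $x_0/\pi$ is irrational, then $\bar\alpha=2/\pi$ and
\begin{align*}
\frac{\log|\det(e^{ix_0}-Q^{(N)})|}{N^{\log_2(4/\pi)}}\longrightarrow\mathcal C .
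\end{align*}
\end{example}

\section{Conclusion}

The traces of a Haar-butterfly matrix have the same variance as those of a matrix with independent uniform eigenvalues, but that variance comes from rare events. In a typical sample, the deviation from uniformity is produced by about $n$ powers of the matrix, of exponentially high order, whose traces are unusually large. Their phases can be nearly aligned by choosing the arc, which gives the factor $\log n$ in the discrepancy. For a fixed arc they are not aligned, and their sum has a Cauchy limit. Table~\ref{table} compares the outcome with two classical ensembles.

\begin{table}[h]
\begin{tabular}{l|c|c}
Ensemble & Scale of fluctuations & Limit law\\ \hline
Haar measure on $\mathrm U(N)$ \cite{Wieand} & $\sqrt{\log N}$ & normal\\
Haar-butterfly matrices & $N^{\log_2(4/\pi)}$ & Cauchy\\
Independent uniform eigenvalues & $N^{1/2}$ & normal
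\end{tabular}
\medskip
\caption{The number of eigenvalues in a fixed generic arc.}\label{table}
\end{table}

It remains open whether $\Delta_n-T_n$ converges in probability to a constant. Our arguments also rely on the product formula \eqref{e:trace}, and they do not cover the non-simple butterfly matrices of \cite{Trogdon}.

\end{document}
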